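# Discounting the Future: An Elementary Proof of the MCRapper Guarantee

Claude

*Autonomous unpublished manuscript*

*"Simplify, simplify."* – H. D. Thoreau, *Walden*

## Abstract

We give a short, self-contained proof of the main guarantee of MCRapper, the algorithm of Pellegrina, Cousins, Vandin, and Riondato that bounds the largest deviation of sample means from their expectations. All constants are preserved. The known proof imports a lower tail bound for the empirical Rademacher average, which rests on the entropy method for self-bounding functions. We obtain that bound in a few lines, by revealing the sample one point at a time and giving a slightly smaller weight to the points not yet revealed. Each step needs only convexity and the inequality $e^{-y}\le 1-y+y^2/2$ for $y\ge0$. The same tools lower the constant in the bound for a single Monte-Carlo trial from $3$ to $2\sqrt2$.

## 1 Introduction

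Patterns mined from a sample are reliable when their observed frequencies are all close to the true ones. Rademacher averages [3, 9] certify this from the sample itself. Pellegrina, Cousins, Vandin, and Riondato [13] made the certificate practical with MCRapper, which computes a Monte-Carlo Rademacher average by branch and bound and converts it into a number $\varepsilon$. Their main theorem [13, Thm. 4.2] says that, with probability at least $1-\delta$, every sample mean is within $\varepsilon$ of its expectation.

The theorem has a deterministic part, that pruning loses nothing, and a probabilistic part, the deviation bound [13, Thm. 3.1]. One step of the latter is much deeper than the others: the empirical Rademacher average rarely falls far below its mean $\mathsf R$. For a sample of size $m$, the shortfall must be of order $\sqrt{\mathsf R/m}$, whereas bounded differences give only $\sqrt{1/m}$.

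In [13] this step is contained in a cited theorem of Oneto et al. [11], which relies on the inequality of Boucheron, Lugosi, and Massart [4]. Written out, that route has five stages:

1. tensorize entropy;
2. deduce a modified logarithmic Sobolev inequality;
3. verify the self-bounding conditions;
4. solve a differential inequality for the moment generating function;
5. convert the resulting Poisson bound into a sub-Gaussian one.

**Contributions.** We prove the guarantee from first principles.

- We replace these five stages with one elementary estimate, applied once per sample point (Lemma 5). It uses no entropy, no differential inequality, and no bound on a sum of increments.
- We derive the deviation bound (Theorem 1) and the guarantee (Theorem 6) with their original constants. No result is imported: even the three textbook facts we use are proved, in Appendix A.1.
- We extend the one-trial bound [13, Thm. 4.6] to any number of trials, with a smaller constant (Theorem 8).

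## 2 Related Work

Theorems 1 and 6 are due to Pellegrina et al. [13]. We keep their division into four events, and our analysis of the search is a condensed form of theirs. The inequality in Lemma 5 is also known, as a consequence of the self-bounding property of Rademacher averages [4, 5, 11]. Our contribution is its proof, which we have not seen elsewhere. The observation that one point contributes between $0$ and $1$ to the normalized average is the first half of the usual self-bounding check [5].

Later work by Pellegrina [12] sharpens the Monte-Carlo estimates, and still obtains this lower tail from [4]. Fan [7] applies a martingale inequality to conditional Rademacher averages, refining the bounds of [5] in a restricted range of deviations. Chekuri, Vondrák, and Zenklusen [6] prove Chernoff bounds directly for monotone submodular functions of independent bits. For the larger class of fractionally subadditive functions, Vondrák [15] uses the entropy method.

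Our device has relatives in other areas. Alon et al. [2] compare a monotone function of a thinned input with its mean on the original input, and obtain an upper tail bound by the entropy method. Adamczyk et al. [1] analyze contention resolution with an exponential potential that weighs collected and remaining value differently. Suprema that combine an observed past with a random future are familiar from online learning [14].

## 3 Preliminaries

Let $\mathcal F$ be a nonempty family of functions from $\mathcal X$ to $[a,b]$. Put $c=b-a>0$ and $z=\max\{|a|,|b|\}$. The sample $\mathcal S=(s_1,\dots,s_m)$ consists of independent draws from a distribution $\mu$. As usual, the functions and their suprema are taken to be measurable. The one-sided deviations and the *supremum deviation* are

$$
\mathsf D^{\pm}=\sup_{f\in\mathcal F}\ \pm\Big(\frac1m\sum_{i=1}^m f(s_i)-\mathbb E_\mu f\Big),
\qquad
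\mathsf D=\max\{\mathsf D^+,\mathsf D^-\}.
$$

### 3.1 Poset families

A *poset family* carries a partial order such that

$$
f\preceq g\quad\Longrightarrow\quad g(x)\text{ lies between }0\text{ and }f(x)\text{, inclusive, for all }x. \tag{1}
$$

The *children* of $f$ are its immediate successors. As any search from the minimal elements requires, each function must be reachable from a minimal element by finitely many steps from parent to child. This is automatic when $\mathcal F$ is finite.

For nonnegative families, such as indicators of patterns, the order defined in [13, Eq. (2)] satisfies (1). For signed families, (1) is the property used in the proof of [13, Thm. 4.1], although the printed definition also permits sign changes. Appendix A.2 shows that the guarantee is false if these are permitted, so we adopt (1). Only Section 4.3 uses the order.

### 3.2 Rademacher averages

Let $\sigma_i$ and $\sigma_{j,i}$ be independent uniform signs, independent of $\mathcal S$. The *empirical Rademacher average* (ERA) and its estimate from $n\ge1$ Monte-Carlo trials (the *$n$-MCERA*) are

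$$
\hat{\mathsf R}=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_i f(s_i),
\qquad
\hat{\mathsf R}^n_m=\frac1n\sum_{j=1}^n\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_{j,i}f(s_i).
$$

Write $\mathsf R=\mathbb E\hat{\mathsf R}$. Since the signs have mean zero, $\hat{\mathsf R}\ge0$, and adding the same constant to every function leaves $\hat{\mathsf R}$ unchanged. The following deviation bound holds for every family (proof in Section 4.2).

**Theorem 1** ([13, Thm. 3.1]). *Let $\delta\in(0,1)$ and $L=\ln(4/\delta)$. Define*

$$
\tilde{\mathsf R}=\hat{\mathsf R}^n_m+2z\sqrt{\frac{L}{2nm}},
\qquad
\varepsilon=2\tilde{\mathsf R}+\frac{\sqrt{c\,(4m\tilde{\mathsf R}+cL)\,L}}{m}+\frac{cL}{m}+c\sqrt{\frac{L}{2m}}. \tag{2}
$$

*With probability at least $1-\delta$ over the sample and the signs, $\tilde{\mathsf R}\ge0$ and $\mathsf D\le\varepsilon$.*

We use three textbook facts (proofs in Appendix A.1). In the lemmas, $L>0$ is arbitrary, $x_1,\dots,x_\ell$ are independent, and $\mathbb E_k$ averages over $x_k$ alone.

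**Lemma 2** (Chernoff's method). *For $0\le k\le\ell$, let $T_k$ be a bounded function of $x_1,\dots,x_k$. If $\mathbb E_k e^{T_k-T_{k-1}}\le1$ for all $k\ge1$, then $T_\ell-T_0\le L$ with probability at least $1-e^{-L}$.*

**Lemma 3** (Bounded differences [8, 10]). *Let $g$ be a bounded function of $x_1,\dots,x_\ell$. Suppose that, for each $k$, changing $x_k$ moves $\mathbb E[g\mid x_1,\dots,x_k]$ by at most $d_k>0$. This holds in particular if it moves $g$ by at most $d_k$. Then, with probability at least $1-e^{-L}$,*

$$
g\le\mathbb Eg+\sqrt{\tfrac L2\textstyle\sum_k d_k^2}.
$$

**Lemma 4** (Symmetrization). $\mathbb E\mathsf D^{\pm}\le2\mathsf R$.

## 4 The Guarantee of MCRapper

### 4.1 The lower tail of the ERA

We reveal the sample in order. A point has weight $\theta<1$ until it is revealed, and weight $1$ afterwards. By convexity, raising the weight creates an upward drift, and this drift pays for the fluctuation caused by the same point.

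**Lemma 5.** *With probability at least $1-e^{-L}$,*

$$
\mathsf R\le\hat{\mathsf R}+\sqrt{cL\,\mathsf R/m}.
$$

*Proof.* Replace each $f$ by $(2f-a-b)/c$, so that $|f|\le1$. Let $Z=\mathbb E_\sigma\sup_f\sum_i\sigma_if(s_i)$, which is $2m/c$ times the original ERA, and let $\zeta=\mathbb EZ$. The claim becomes $\zeta\le Z+\sqrt{2L\zeta}$. Since $Z\ge0$, we may assume $\zeta>2L$.

For $\theta\in[0,1]$, define

$$
M_k=\mathbb E\Big[\sup_f\Big(\sum_{i\le k}\sigma_if(s_i)+\theta\sum_{i>k}\sigma_if(s_i)\Big)\ \Big|\ s_1,\dots,s_k\Big].
$$

Then $M_0=\theta\zeta$ and $M_m=Z$.

Fix $k\ge1$ and $s_1,\dots,s_{k-1}$. Let $\varphi(t,s_k)$ be the expression for $M_k$ with the term $\sigma_kf(s_k)$ multiplied by $t$. As a function of $t$, it is an average of suprema of affine functions with slopes in $[-1,1]$, so it is convex and $1$-Lipschitz. It is even because $\sigma_k$ is symmetric. Its minimum is therefore at $t=0$, where its value $\varphi_0$ does not depend on $s_k$. Thus

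$$
M_k=\varphi(1,s_k)=\varphi_0+W,\qquad\text{where } 0\le W\le1. \tag{3}
$$

Convexity between $t=0$ and $t=1$ gives

$$
M_{k-1}=\mathbb E_k\,\varphi(\theta,s_k)\le\varphi_0+\theta\,\mathbb E_kW. \tag{4}
$$

Now choose $\lambda=\sqrt{2L/\zeta}<1$ and $\theta=1-\lambda/2$. Since $0\le W\le 1$,

$$
e^{-\lambda W}\le1-\lambda W+\tfrac12\lambda^2W^2\le1-\lambda\theta W.
$$

Together with (3) and (4), this yields

$$
\mathbb E_k\,e^{\lambda(M_{k-1}-M_k)}\le e^{\lambda\theta\,\mathbb E_kW}\,\big(1-\lambda\theta\,\mathbb E_kW\big)\le1.
$$

Apply Lemma 2 with $T_k=-\lambda M_k$. With probability at least $1-e^{-L}$ we get $\lambda(\theta\zeta-Z)\le L$, that is,

$$
\zeta\le Z+\frac{\lambda\zeta}{2}+\frac L\lambda=Z+\sqrt{2L\zeta}.\qquad\blacksquare
$$

### 4.2 The deviation bound

*Proof of Theorem 1.* Put $q=cL/m$. Each of the following four inequalities fails with probability at most $e^{-L}=\delta/4$:

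$$
\mathsf D^{+}\le2\mathsf R+c\sqrt{\frac L{2m}},\qquad
\mathsf D^{-}\le2\mathsf R+c\sqrt{\frac L{2m}},\qquad
\hat{\mathsf R}\le\tilde{\mathsf R},\qquad
\mathsf R\le\hat{\mathsf R}+\sqrt{q\mathsf R}.
$$

The first two follow from Lemmas 3 and 4, with $d_k=c/m$. The third is Lemma 3 for $-\hat{\mathsf R}^n_m$ as a function of the $nm$ signs, with $\mathcal S$ fixed and $d_k=2z/(nm)$. The fourth is Lemma 5.

Suppose all four hold, and let $u=\sqrt{q\mathsf R}$. Then $\tilde{\mathsf R}\ge0$ and $\mathsf R\le\tilde{\mathsf R}+u$, so $u^2\le q\tilde{\mathsf R}+qu$. Solving this quadratic inequality gives

$$
2\mathsf R\le2\tilde{\mathsf R}+2u\le2\tilde{\mathsf R}+q+\sqrt{q\,(4\tilde{\mathsf R}+q)}.
$$

Substituting into the first two inequalities gives $\mathsf D\le\varepsilon$. $\blacksquare$

### 4.3 The algorithm

For a trial $j$, MCRapper uses the *discrepancy* $\Delta_j$ and two bounds on it:

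$$
\Delta_j(f)=\sum_i\sigma_{j,i}f(s_i),\qquad
\Psi_j(f)=\sum_i\max\{0,\sigma_{j,i}f(s_i)\},\qquad
\widetilde\Psi(f)=\sum_i|f(s_i)|.
$$

Comparing term by term and using (1), we have

$$
\Delta_j(h)\le\Psi_j(f)\le\widetilde\Psi(f)\qquad\text{whenever }f\preceq h. \tag{5}
$$

The algorithm keeps a queue $Q$, a set $H$ of pruned functions, and a dictionary $\mathcal J$ of the trials still open for each function. All three start empty.

**Algorithm 1** (MCRapper [13]).

1. Draw the signs and set every $\nu_j\gets-zm$. Push each minimal $f$ onto $Q$, with $\mathcal J[f]\gets\{1,\dots,n\}$.
2. While $Q$ is nonempty, pop a function $f$ and do the following.
   - Set $Y\gets\{j\in\mathcal J[f]:\widetilde\Psi(f)\ge\nu_j\text{ and }\Psi_j(f)\ge\nu_j\}$.
   - For each $j\in Y$, set $\nu_j\gets\max\{\nu_j,\Delta_j(f)\}$.
   - For each child $g\notin H$ of $f$, let $N=\mathcal J[g]\cap Y$ if $g$ is a key of $\mathcal J$, and $N=Y$ otherwise.
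     - If $N=\emptyset$, add $g$ to $H$ and remove it from $Q$ if present.
     - Otherwise, push $g$ if it is not yet a key, and set $\mathcal J[g]\gets N$.
3. Return $\varepsilon$ from (2), using $\frac1{nm}\sum_j\nu_j$ for $\hat{\mathsf R}^n_m$.

No function is pushed twice, so the algorithm halts on every finite family. Our argument applies to any run that halts, whatever the order of the queue.

**Theorem 6** ([13, Thm. 4.2]). *Let $\mathcal F$ be a poset family and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the signs, the output $\varepsilon$ of MCRapper satisfies $\mathsf D\le\varepsilon$.*

This follows from Theorem 1 and the next lemma, which shows that step 3 uses the exact $n$-MCERA.

**Lemma 7.** *At termination, $\nu_j=\sup_{f}\Delta_j(f)$ for every $j$.*

*Proof.* The value $\nu_j$ never decreases and never exceeds the supremum. Suppose it ends below $\Delta_j(h)$ for some $h$, and let $U=\{f:f\preceq h\}$. By (5), every $f\in U$ passes both tests against $\nu_j$ at all times.

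We claim that, throughout the run, $U\cap H=\emptyset$ and $j\in\mathcal J[g]$ for every key $g\in U$. This holds after step 1. Afterwards, the entries for $g\in U$ change only while a parent of $g$ is processed. That parent is in $U$, so $j\in Y$, hence $j\in N$, and the claim persists.

So no member of $U$ is pruned. Every key in $U$ is eventually popped, after which its children in $U$ are keys. Following a chain from a minimal element to $h$, we see that $h$ is popped with $j\in Y$. Then $\nu_j\ge\Delta_j(h)$, a contradiction. $\blacksquare$

### 4.4 A smaller constant for $n=1$

For a single trial, [13, Thm. 4.6] gives a separate bound for the centered family, with error term $3c\sqrt{\ln(2/\delta)/(2m)}$. Its proof applies bounded differences to the pairs $(s_i,\sigma_{1,i})$. Revealing the whole sample before the signs replaces $3$ by $2\sqrt2$ and works for every $n$.

**Theorem 8.** *Let $\delta\in(0,1)$, and compute $\hat{\mathsf R}^n_m$ on the centered family $\mathcal F-\frac{a+b}2$. With probability at least $1-\delta$,*

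$$
\mathsf D\le2\hat{\mathsf R}^n_m+2c\sqrt{1+\frac1n}\,\sqrt{\frac{\ln(2/\delta)}{2m}}.
$$

*Proof.* Let $g=\mathsf D^\pm-2\hat{\mathsf R}^n_m$, so that $\mathbb Eg\le0$ by Lemma 4. With $Z$ as in Lemma 5, we have $\mathbb E[g\mid\mathcal S]=\mathsf D^\pm-cZ/m$. By (3) with $\theta=1$, changing $s_k$ moves $\mathbb E[g\mid s_1,\dots,s_k]$ by at most $c/m+c/m$. Changing one sign moves $g$ by at most $2c/(nm)$. Apply Lemma 3 with $\sum_kd_k^2=4c^2(1+1/n)/m$ and $L=\ln(2/\delta)$, and take a union bound over $\pm$. $\blacksquare$

## 5 Conclusion

The guarantee of MCRapper, with its exact constants, needs only convexity, symmetrization, and Chernoff's method. Discounting the unrevealed points does the work previously done by the entropy method. We have not treated the variance-aware bound or its application to true frequent patterns [13, Thms. 3.2 and 5.1]. They also use Bousquet's inequality, and the guarantee proved here does not depend on them.

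## A Appendix

### A.1 Missing Proofs

These three arguments are classical.

*Proof of Lemma 2.* Averaging over $x_\ell,\dots,x_1$ in turn gives $\mathbb Ee^{T_\ell-T_0}\le1$. Apply Markov's inequality. $\blacksquare$

*Proof of Lemma 3.* Let $G_k=\mathbb E[g\mid x_1,\dots,x_k]$. Given $x_1,\dots,x_{k-1}$, the variable $X=G_k-G_{k-1}$ has mean zero and lies in an interval of length $d_k$. The function $\psi(\lambda)=\ln\mathbb E_ke^{\lambda X}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $X$ under a reweighted law on the same interval, so it is at most $d_k^2/4$. Hence $\psi(\lambda)\le\lambda^2d_k^2/8$. Apply Lemma 2 with

$$
T_k=\lambda G_k-\frac{\lambda^2}8\sum_{i\le k}d_i^2,\qquad \lambda=\sqrt{8L\Big/\sum_{i\le\ell}d_i^2}.\qquad\blacksquare
$$

*Proof of Lemma 4.* Let $(s_i')$ be an independent copy of the sample. Exchanging $s_i$ with $s_i'$ preserves the joint law. By Jensen's inequality and this symmetry,

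$$
m\,\mathbb E\mathsf D^\pm
\le\mathbb E\sup_f\ \pm\sum_i\big(f(s_i)-f(s_i')\big)
=\mathbb E\sup_f\sum_i\sigma_i\big(f(s_i)-f(s_i')\big)
\le2m\mathsf R.\qquad\blacksquare
$$

### A.2 Why sign changes are excluded

Read literally, [13, Eq. (2)] declares $f\preceq g$ when $g\le f$ on $\{f\ge0\}$ and $g\ge f$ on $\{f<0\}$. We show that the guarantee can fail for a signed family under this reading.

Let $\mathcal X=\{0,1,\dots,2m\}$, with $\mu$ uniform on the nonzero points. Let $\mathcal F$ consist of $f_0\equiv1$, the indicator $f_1$ of the point $0$, and all functions $g$ that vanish at $0$ and take values in $\{-1,-\frac12\}$ elsewhere. The literal relation is a partial order on $\mathcal F$: we have $f_0\prec f_1\prec g$ for each such $g$, and these $g$ are ordered pointwise.

Take $n=1$ and fix $\delta<1/2$. If $\sum_i\sigma_{1,i}>0$, processing $f_0$ makes $\nu_1$ positive. Since $\widetilde\Psi(f_1)=0$, the search goes no further than $f_1$, and it ends with $\nu_1=\sum_i\sigma_{1,i}$. As $m\to\infty$, the event $0<\sum_i\sigma_{1,i}\le m^{2/3}$ has probability tending to $1/2$, and on it $\varepsilon\to0$.

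However, the function $g$ that equals $-1$ exactly on the sampled points has sample mean $-1$ and expectation at least $-3/4$. So $\mathsf D\ge1/4$ almost surely, and for large $m$ the failure probability exceeds $\delta$.
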